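# Low-Rank Comparison Probabilities Force Finitely Many Preference Types

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which populations of users have an approximately low-rank matrix of comparison probabilities under the heterogeneous Bradley–Terry–Luce (BTL) model. Fan, Kwon and Zhu (2025) base estimation and inference on this property, motivating it by smooth nonparametric preferences. We show that it makes heterogeneity discrete. Suppose that the matrix is within $\delta$ of a well-conditioned matrix of rank $R$, and that scores are bounded and rarely tied. Then any two users are either within $O(\delta)$ of each other or a constant distance apart, and the number of types is bounded independently of the dimensions. For a fixed population, letting the rank grow gives no escape. We use this rigidity to estimate all individual scores with entrywise error of order $\sqrt{d_2\log d_2/N}+\delta$, where $d_2$ is the number of items and $N$ is the total number of comparisons. This rate is minimax optimal, and it is attained even for a user whose type nobody shares. We also construct confidence intervals for individual score gaps and ranks.

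## 1 Introduction

Pairwise comparisons are a basic source of information in recommendation, peer review and the evaluation of language models. When all users share one score vector, the BTL model (Bradley and Terry, 1952; Luce, 1959) has a mature theory of entrywise estimation and inference (Chen et al., 2019; Gao et al., 2023). When each of $d_1$ users has her own scores for $d_2$ items and compares only a few pairs, some structure must link the users.

A common choice is a low-rank score matrix (Negahban et al., 2018; Li et al., 2026). Fan, Kwon and Zhu (2025), henceforth FKZ, introduced *indirect regularization*, which instead penalizes the $d_1\times\binom{d_2}{2}$ matrix of comparison probabilities. Their scores are smooth user-specific functions of latent item features. Smoothness makes the probability matrix approximately low-rank, as it does for many latent variable models (Udell and Townsend, 2019). Their theory also needs a spectral gap: the retained singular values must lie far above the approximation error. We ask how heterogeneous a population with such a gap can be.

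The answer is that it consists of *finitely many types*. For bounded scores with few ties, we prove a nonasymptotic dichotomy: two users either agree up to a multiple of the approximation error or are well separated. If the rank is exactly $R$, at most $3^R$ distinct users have more than $R2^R$ distinct scores, and $2^{R-1}$ such users can occur. For a fixed population, the FKZ conditions force the rank to be exact and bounded, although they formally allow it to grow.

The reason is geometric. The probability vectors allowed by the BTL model form a curved manifold, and low rank confines the users to the vicinity of a linear subspace. We show that this subspace makes an angle bounded away from zero with the tangent space of the manifold at every user. The proof extends the set of items to complex algebraic curves and compares poles.

Rigidity has a statistical benefit. A user's own comparisons are needed only to choose among isolated points, whose locations are learned from the whole population. With $N\gg(d_1+d_2)\log(d_1+d_2)$ comparisons, we attain the minimax entrywise error $\sqrt{d_2\log d_2/N}+\delta$. Up to logarithms, the FKZ bound is at best $\sqrt{(d_1+d_2^2)/N}$. For low-rank score matrices, a model that does allow continuous heterogeneity, Li et al. (2026) obtain $\sqrt{(d_1+d_2)/N}$ up to logarithms, together with efficient inference. Both earlier bounds are limited by the number of comparisons per user, whereas ours is not.

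The closest work on estimation is Wu et al. (2015), from whom we take net-win vectors and the strategy of clustering and then pooling. They assume equally large types with random scores and give Euclidean bounds for most users. Here the types are derived, and they may be singletons, for which pooling is useless. The passage from exact grouping to oracle inference follows Bonhomme and Manresa (2015). The algebraic description of the BTL model is due to Sturmfels and Welker (2012). Our angle bound resembles strong identifiability for mixtures (Chen, 1995), and poles of the sigmoid were used by Fefferman (1994) to identify neural networks. To our knowledge, the rigidity phenomenon is new.

Section 2 sets up the model. Section 3 establishes rigidity and describes the estimator. Section 4 gives error bounds, Section 5 treats uncertainty quantification, and Section 6 gives examples. Proofs are in the appendix.

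We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $s_r(\cdot)$ for the $r$th singular value. For $x,y\in\mathbb R^m$, let $\langle x,y\rangle_{\rm av}=x^\top y/m$ and $\|x\|_{\rm av}=\|x\|/\sqrt m$. The relations $a\lesssim b$, $a\ll b$ and $a\asymp b$ mean $a=O(b)$, $a=o(b)$ and $a\lesssim b\lesssim a$.

## 2 Model

User $i\in[d_1]$ has scores $\theta_i\in\mathbb R^{d_2}$, which form the rows of $\Theta^\star$. Let $\sigma(u)=1/(1+e^{-u})$ and $D=\binom{d_2}{2}$. Define the probability map and its derivative by
$$
P(\theta)=\big(\sigma(\theta_j-\theta_k)\big)_{j<k}\in\mathbb R^D,\qquad \dot P_\theta v=\big(\sigma'(\theta_j-\theta_k)(v_j-v_k)\big)_{j<k}. \tag{2.1}
$$
The matrix $P^\star$ has rows $P_i=P(\theta_i)$. It is the matrix $\sigma(\mathbf M^\star)$ of FKZ.

**Assumption 2.1 (Scores).** $\Theta^\star\mathbf 1=0$ and $\|\Theta^\star\|_\infty\le B$.

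**Assumption 2.2 (Sampling).** User $i$ compares the pair $j<k$ with known probability $p_i$, and $\omega_{i,jk}$ indicates this event. The outcome $y_{i,jk}$ is Bernoulli with mean $P_{i,jk}$. All these variables are independent, and $\max_ip_i\lesssim\min_ip_i$. We write $\bar p$ for the mean of the $p_i$ and $N=\bar pd_1D$.

**Assumption 2.3 (Low rank).** For some $\delta\in[0,1]$ and $\varrho\in(0,1]$, there is a matrix $L$ of rank $R$ with
$$
\|P^\star-L\|_\infty\le\delta,\qquad s_R(L)\ge\varrho\sqrt{d_1D}.
$$

Let $L_i$ be the rows of $L$ and $\mathcal W$ their span. For bounded scores and small $\delta$ we have $s_1(L)\asymp\sqrt{d_1D}$, so $1/\varrho$ can be taken of the order of the condition number. Parts (i) and (iii) of Assumption 3.1 in FKZ then imply Assumption 2.3 with
$$
\delta\ll(d_1+D)^{-1/2},\qquad \varrho^{-6}\ll\bar p\min\{d_1,D\}. \tag{2.2}
$$
We need neither latent features nor smoothness. We add one condition, which is natural when the goal is ranking.

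**Assumption 2.4 (Few ties).** Let $q=(R+2)^{R+2}+1$. For some $\tau\in(0,1]$, every user $i$ and every $z\in\mathbb R$,
$$
\#\{j:|\theta_{ij}-z|\le\tau\}\le\frac{\varrho^2}{256q^2}\,d_2 .
$$

For example, let $R$ and $\varrho$ be fixed, and let the scores before centering be $g_i(\eta_j)$ with i.i.d. features $\eta_j$. If the variables $g_i(\eta_1)$ have uniformly bounded densities and $\log d_1\ll d_2$, the assumption holds with high probability for a constant $\tau$.

## 3 Estimation Strategy

### 3.1 Rigidity of low-rank comparison probabilities

In ordinary matrix completion, each row can move freely in the row space, so it can be located only as accurately as its own observations allow. Our main theorem shows that BTL rows cannot move.

**Theorem 3.1.** *For every $R$ there is a constant $A_R$ with the following property. Suppose Assumptions 2.1, 2.3 and 2.4 hold, put $\Gamma=\big(2e^B/(\varrho\tau)\big)^{A_R}$, and suppose $\delta\le\Gamma^{-3}$.*

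*(i) For every user $i$, every $X\in\mathcal W$ and every $v\in\mathbb R^{d_2}$,*
$$
\|X\|_{\rm av}\le\Gamma\,\|X-\dot P_{\theta_i}v\|_{\rm av}.
$$

*(ii) For any two users, either $\|\theta_i-\theta_{i'}\|_\infty\le\Gamma\delta$ or $\|\theta_i-\theta_{i'}\|_\infty\ge1/\Gamma$.*

*(iii) The first alternative in (ii) is an equivalence relation with at most $\Gamma^{2R}$ classes, which we call types. Users of different types satisfy $\|P_i-P_{i'}\|_{\rm av}\ge\Gamma^{-2}$.*

The constant $\Gamma$ does not depend on $d_1$ or $d_2$, and it is polynomial in the condition number. Its dependence on the rank is poor: the proof gives $A_R\le\exp\exp(CR\log(R+1))$.

### 3.2 Exact rank and growing sieve dimension

When the rank is exact, explicit bounds hold without boundedness or conditioning.

**Theorem 3.2.** *If $\operatorname{rank}(P^\star)\le R$, then at most $3^R$ distinct centered score vectors among the users have more than $R2^R$ distinct entries.*

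FKZ allow $R$ to grow as a sieve dimension. The next result shows that it cannot grow when users and items are taken from a fixed population.

**Corollary 3.3.** *Fix an infinite array $(\theta_{ij})_{i,j\ge1}$. Consider its leading blocks of sizes $d_{1,n}\times d_{2,n}$, both nondecreasing and unbounded, where*
$$
\frac{d_{1,n+1}D_{n+1}}{d_{1,n}D_n}=1+O\big(\min\{d_{1,n},D_n\}^{-1/3}\big).
$$
*Suppose that, for all large $n$, the block satisfies Assumption 2.3 with parameters $R_n,\delta_n,\varrho_n$ obeying (2.2). Then $R_n$ is eventually a constant $R$, and the infinite probability array has rank at most $R$. Up to additive constants, at most $3^R$ distinct rows of $(\theta_{ij})$ take infinitely many values.*

The growth condition holds if users and items are added one at a time, and also if $d_{2,n}=n$ and $d_{1,n}=D_n$. Thus even the model $\theta_{ij}=u_i\eta_j$, with infinitely many distinct $u_i$ and $\eta_j$, violates (2.2) along these sequences. This concerns the scope of the FKZ guarantees. It does not say that their estimator performs badly on such data.

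### 3.3 Formal Estimation Procedure

Let $Y_{i,jk}=\frac12+p_i^{-1}\omega_{i,jk}(y_{i,jk}-\frac12)$, so that $\mathbb EY_i=P_i$. Define
$$
\mathcal AX=\frac1{d_2}\sum_{j<k}X_{jk}(e_j-e_k),\qquad Z_i=\mathcal AY_i,\qquad b(\theta)=\mathcal AP(\theta).
$$
Up to scale and a fixed offset, $Z_i$ is the net-win vector of user $i$. We invert $b$ through the convex program
$$
\vartheta(z)=\operatorname*{arg\,min}_{\theta\perp\mathbf 1,\ \|\theta\|_\infty\le B+1}\ \frac1{d_2}\sum_{j<k}\log\big(1+e^{\theta_j-\theta_k}\big)-z^\top\theta .
$$
We treat $R$ and $B$ as known, and set
$$
\nu=\frac{(d_1+d_2)\log(d_1+d_2)}{\bar pd_1d_2^2},\qquad h=\nu^{1/8}.
$$

**Step 1 (Pilot).** Split the users into two halves by fair coins. For each half, take the span of the top $R$ right singular vectors of the matrix with rows $Z_i$. Take a $\sqrt\nu$-net of its unit ball in $\|\cdot\|_{\rm av}$, of size at most $(3/\sqrt\nu)^R$. For each user $i$ in the other half, let $\tilde\theta_i$ minimize $\|Z_i-b(\theta)\|$ over the image of this net under $\vartheta$.

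**Step 2 (Grouping).** Join two users if $\|\tilde\theta_i-\tilde\theta_{i'}\|_{\rm av}\le h$. Call the connected components groups, and order them by their smallest members. For a group $a$ of size $n_a$, let $\bar Z_a$ be the mean of its $Z_i$, and let $\bar P_a=P(\vartheta(\bar Z_a))$.

**Step 3 (Anchors).** For each set $\mathcal G$ of $R$ groups, let $\hat s(\mathcal G)$ be the $R$th singular value of the matrix with rows $\sqrt{n_a/(d_1D)}\,\bar P_a$, $a\in\mathcal G$. Draw $U$ uniformly from $[1/3,2/3]$. Select the lexicographically first $\mathcal G$ with $\hat s(\mathcal G)\ge U\max\hat s$. If there are fewer than $R$ groups, output zero.

**Step 4 (Intersection).** For each group, with smallest member $i$, let $\tilde c$ be the least squares coefficients of $P(\tilde\theta_i)$ on $(\bar P_a)_{a\in\mathcal G}$. Solve the $R$-dimensional problem
$$
\hat c\in\operatorname*{arg\,min}_{\|c-\tilde c\|\le h}\ \Big\|P\Big(\vartheta\Big(\sum_{a\in\mathcal G}c_a\bar Z_a\Big)\Big)-\sum_{a\in\mathcal G}c_a\bar P_a\Big\|_{\rm av}. \tag{3.1}
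$$
Give every member of the group the estimate $\vartheta(\sum_a\hat c_a\bar Z_a)$. These estimates $\hat\theta_i$ form $\widehat\Theta$.

Step 4 finds the nearby point at which the estimated row space meets the BTL manifold. For a rare type, the users' own data only determine where to look. The random threshold in Step 3 prevents near-ties between candidate anchor sets from being resolved by the noise.

## 4 Entrywise Error Bounds

In this section and the next, $R,B,\varrho,\tau$ are fixed and $d_1,d_2\to\infty$.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.4 hold, $\nu\to0$, and $\delta\le(d_1+D)^{-1/2}$. Then, with probability tending to one uniformly over such $\Theta^\star$,*
$$
\|\widehat\Theta-\Theta^\star\|_\infty\lesssim\sqrt{\frac{\log d_2}{\bar pd_1d_2}}+\delta .
$$

**Theorem 4.2.** *Fix $R$ and $B>0$, then a sufficiently small $\varrho$, and then a sufficiently small $\tau$. Under the same conditions on $\nu$ and $\delta$, there is $c>0$ such that, for all large $d_1,d_2$,*
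$$
\inf_{\widehat\Theta}\sup_{\Theta^\star}\ \mathbb P\Big\{\|\widehat\Theta-\Theta^\star\|_\infty\ge c\Big(\sqrt{\frac{\log d_2}{\bar pd_1d_2}}+\delta\Big)\Big\}\ge\frac14,
$$
*where the supremum is over score matrices satisfying Assumptions 2.1, 2.3 and 2.4.*

To compare with FKZ, take their main regime $d_1\asymp d_2^2$, with $m=\bar pD\lesssim d_2$ comparisons per user. Their Theorem 4.1 gives the error $\sqrt{\log d_2/m}$, while ours is $\sqrt{\log d_2/(md_2)}$. Polylogarithmically many comparisons per user therefore give polynomially small error for every user.

## 5 Uncertainty Quantification

### 5.1 Inference for individual preferences

Let $J_\theta=\mathcal A\dot P_\theta$. This is the graph Laplacian with weights $\sigma'(\theta_j-\theta_k)/d_2$, and we invert it on $\mathbf 1^\perp$. For user $i$ and items $j\ne k$, put $\hat\gamma=J_{\hat\theta_i}^{-1}(e_j-e_k)$. With $\hat c$ taken from the group of user $i$, define
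$$
\widehat V_{i,jk}=\sum_{a\in\mathcal G}\frac{\hat c_a^2}{n_a^2d_2^2}\sum_{i'\in a}\sum_{l<m}(\hat\gamma_l-\hat\gamma_m)^2\Big\{\frac1{4p_{i'}}-\Big(\bar P_{a,lm}-\frac12\Big)^2\Big\},
$$
$$
T_{i,jk}=\widehat V_{i,jk}^{-1/2}\big\{(\hat\theta_{ij}-\hat\theta_{ik})-(\theta_{ij}-\theta_{ik})\big\}.
$$

**Theorem 5.1.** *Suppose the conditions of Theorem 4.1 hold, $\delta\ll(\bar pd_1d_2)^{-1/2}$, and $\bar pd_1d_2\gg\log^2d_2$. For any given $i$ and $j\ne k$, we have $T_{i,jk}\to\mathcal N(0,1)$ in distribution. With probability tending to one, simultaneously for all $i$ and $j\neq k$,*
$$
\widehat V_{i,jk}\asymp(\bar pd_1d_2)^{-1}\qquad\text{and}\qquad|T_{i,jk}|\le\sqrt{5\log d_2}.
$$

The two extra conditions follow from the FKZ assumptions when each user makes $O(d_2)$ comparisons. The variance in Theorem 5.3 of FKZ has order $1/(\bar p\min\{d_1,D\})$. Our intervals are thus shorter by a factor of order at least $\sqrt{d_2}$.

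### 5.2 Ranking inferences

We convert gap intervals to rank intervals in the same way as FKZ. Let $W_{i,jk}=(5\widehat V_{i,jk}\log d_2)^{1/2}$. By Theorem 5.1, with probability tending to one, the rank of item $j$ for user $i$ lies in
$$
\Big[\,1+\#\{k\ne j:\hat\theta_{ik}-\hat\theta_{ij}>W_{i,jk}\},\ \ d_2-\#\{k\ne j:\hat\theta_{ij}-\hat\theta_{ik}>W_{i,jk}\}\,\Big]
$$
for all users and items at once. The critical value does not grow with $d_1$, because the number of types is bounded.

## 6 Examples

**Exponentially many types.** Split the items into $R-1$ blocks of size at least two, and fix distinct $\alpha_j>0$. Given one sign for each block, let item $j$ have score $\pm\alpha_j$ according to its block, and then center. The identity
$$
2\sigma(u-u')-1=\frac{\sinh u-\sinh u'}{\cosh u+\cosh u'}
$$
shows that $P(\theta)$ is affine in the signs. We obtain $2^{R-1}$ users without ties and rank at most $R$. Exponential growth of the number of types in Theorem 3.2 is therefore unavoidable.

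**A type with one member.** In that construction take $R=3$, $\alpha_j=j/d_2$, and the odd and even items as blocks. Give one user the signs $(-,-)$, and divide the others evenly among the remaining three patterns. Assumptions 2.1, 2.3 and 2.4 hold with constant parameters and $\delta=0$. The exceptional user is estimated at the same rate as everyone else.

**The hypotheses are needed.** For a fixed set $S$ containing half of the items, $P(u\mathbf 1_S)$ is affine in $\tanh(u/2)$. Heavy ties thus allow a continuum of users at rank two. Users on a segment of length $\eta$ admit, by Taylor expansion, a rank-$R$ approximation with $\delta=O(\eta^R)$, so the lower bound on $s_R(L)$ cannot be dropped. With an affine link in place of $\sigma$, every low-rank score matrix would have low-rank probabilities.

We have not determined the true growth of $A_R$. In particular, our results do not exclude a spectral gap when $R$ grows quickly and the population changes with the sample size. We have also not studied the procedure numerically.

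# APPENDIX

Appendix A proves the main results. Appendix B proves the algebraic lemmas behind Theorem 3.1. We use three published facts.

**(F1)** The common zero set in $\mathbb C^n$ of any family of polynomials of degree at most $d$ has at most $d^n$ irreducible components (Heintz and Schnorr, 1980, Proposition 2.3).

**(F2)** Any two distinct points of an irreducible complex variety lie on an irreducible curve inside it (Mumford, 1970, §6).

**(F3)** Let a compact subset of $\mathbb R^n$, $n\ge2$, be defined by $m$ weak polynomial inequalities, and let $g$ be a polynomial that is positive on it. Suppose all these polynomials have degree at most an even number $d$ and integer coefficients bounded by $H\ge2n+2m$. Then $g\ge(2^{4-n/2}Hd^n)^{-n2^nd^n}$ on the set (Jeronimo et al., 2013, Theorem 1).

Rational functions on an irreducible curve are viewed as meromorphic functions on its smooth projective model. A nonconstant one takes every value in $\mathbb C\cup\{\infty\}$. "Generic" means outside a finite set.

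## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

Any $X\in\mathcal W$ equals $L^\top y$ with $\|y\|\le\|X\|/s_R(L)$, and hence $\|y\|_1\le\|X\|_{\rm av}/\varrho$. Some solution of least $\ell_1$ norm is supported on linearly independent rows. Since $\|L\|_\infty\le2$, we obtain
$$
X=\sum_{a=1}^Rc_aL_{i_a},\qquad\|c\|_1\le\|X\|_{\rm av}/\varrho,\qquad\|X\|_\infty\le2\|X\|_{\rm av}/\varrho. \tag{A.1}
$$

**Part (i).** Normalize $\|X\|_{\rm av}=1$, and put $r=\dot P_{\theta_i}v-X$ and $\eta=\|r\|_{\rm av}$. Let $t=\lceil12e^{2B}/(\varrho\tau)\rceil$ and $\Gamma_0=128q\,t^{A'_R}/\varrho^2$, with $A_R'$ from Lemma B.2. Choose $A_R$ so large that
$$
\Gamma\ge48e^{2B}\Gamma_0/\varrho. \tag{A.2}
$$
We prove $\eta\ge1/\Gamma_0$, and may assume $\eta\le\varrho^2/(64q)$.

By (A.1), at least a fraction $3\varrho^2/16$ of the pairs have $|X_{jk}|\ge1/2$. At most a fraction $16\eta^2\le\varrho^2/16$ have $|r_{jk}|>1/4$. As $\sigma'\le1/4$, at least a fraction $\varrho^2/8$ have $|v_j-v_k|\ge1$. Each such pair contains an item whose $v$-value is at least $1/2$ from a fixed median, so there are at least $\varrho^2d_2/16$ such items. At least half of them lie on the same side of the median. Hence there are two item sets, each of size at least $\beta d_2$ with $\beta=\varrho^2/32$, between which the values of $v$ differ by at least $1/2$.

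Draw $q$ items independently and uniformly from each set. By Assumption 2.4, the probability that user $i$ scores some two draws within $\tau$ of each other is at most
$$
2q^2\cdot\frac{\varrho^2}{256q^2\beta}=\frac14.
$$
The expected sum of $r_{jk}^2$ over pairs of distinct drawn items is at most $2q^2\eta^2/\beta^2$. By Markov's inequality, some draw gives items $j_1<\dots<j_{2q}$ with $\tau$-separated scores and
$$
|r_{j_lj_m}|\le2q\eta/\beta=64q\eta/\varrho^2\le1\qquad(l<m).
$$
Since $\sigma'(u)\ge e^{-|u|}/4$, it follows that $|v_{j_l}-v_{j_m}|\le12e^{2B}/\varrho$. The points
$$
x_l=\big(e^{\theta_{ij_l}},e^{\theta_{i_1j_l}},\dots,e^{\theta_{i_Rj_l}},\,v_{j_l}-v_{j_1}\big)
$$
and the coefficients $c$ therefore satisfy the conditions of Lemma B.2. The quantity $F_c(x_l,x_m)$ in that lemma is the $(j_l,j_m)$ entry of $\dot P_{\theta_i}v-\sum_ac_aP_{i_a}$. Thus
$$
t^{-A'_R}\le64q\eta/\varrho^2+\delta/\varrho .
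$$
Since $\delta\le1/\Gamma_0$, the last term is at most half of the left side. This gives $\eta\ge1/\Gamma_0$.

**Part (ii).** Take $v=\theta_{i'}-\theta_i$ and $X=L_{i'}-L_i$. Taylor's theorem and the bound just proved give $\|X\|_{\rm av}\le\Gamma_0(2\delta+\|v\|_\infty^2)$. Since $v$ is centered, (A.1) yields
$$
\|v\|_\infty\le\max_{j,k}|v_j-v_k|\le4e^{2B}\|P_{i'}-P_i\|_\infty\le8e^{2B}\big(\delta+\|X\|_{\rm av}/\varrho\big). \tag{A.3}
$$
With (A.2), these bounds give $\|v\|_\infty\le\frac\Gamma2(\delta+\|v\|_\infty^2)$. If $\|v\|_\infty<1/\Gamma$, then $\|v\|_\infty\le\Gamma\delta$.

**Part (iii).** Transitivity follows from (ii) because $2\Gamma\delta<1/\Gamma$. For users of different types, (A.2) and (A.3) give $1/\Gamma\le\frac\Gamma6(\delta+\|X\|_{\rm av})$. Hence $\|X\|_{\rm av}\ge5\Gamma^{-2}$ and $\|P_i-P_{i'}\|_{\rm av}\ge3\Gamma^{-2}$. The rows of $L$ lie in an $R$-dimensional ball of radius $2$ in $\|\cdot\|_{\rm av}$. A volume comparison bounds the number of types by $(1+4\Gamma^2/5)^R\le\Gamma^{2R}$. ∎

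### A.2 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Let $\mathcal W_{\mathbb C}$ be the complex row space of $P^\star$. Every $P_i$ lies in the set of $X\in\mathcal W_{\mathbb C}$ satisfying
$$
X_{1j}X_{jk}(1-X_{1k})=(1-X_{1j})(1-X_{jk})X_{1k}\qquad(1<j<k).
$$
By (F1), this set has at most $3^R$ isolated points. It suffices to show that if $P_i$ lies on an irreducible curve in the set, then $\theta_i$ has at most $R2^R$ distinct entries.

On such a curve define $w_1=1$ and $w_k=(1-X_{1k})/X_{1k}$. These rational functions take the positive values $e^{\theta_{ik}-\theta_{i1}}$ at $P_i$, and the equations give $X_{jk}=w_j/(w_j+w_k)$. So $X_{jk}$ has a pole exactly where $w_j/w_k=-1$.

All Laurent coefficients of the vector function $X$ lie in $\mathcal W_{\mathbb C}$. From the coefficients of negative order, at all points of the curve, choose a basis of their span. It comes from a set $S$ of at most $R$ points. A nonconstant $X_{jk}$ has a pole, so its coordinate is nonzero in some basis vector, and it therefore has a pole in $S$.

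Call items $j,k$ proportional if $w_j/w_k$ is constant. For $y\in S$, the graph of pairs with $(w_j/w_k)(y)=-1$ has no odd cycle, so we may two-color it. Items with the same colors at all $y\in S$ are proportional. There are thus at most $2^R$ proportionality classes. There are at least two, because $X$ is nonconstant.

Fix a class and an item $k$ outside it. Each member $j$ has $(w_j/w_k)(y)=-1$ at some $y\in S$. Two members with the same $y$ have constant ratio $1$, and hence equal scores. Each class therefore contains at most $R$ distinct scores. ∎

*Proof of Corollary 3.3.* Let $m_n=\min\{d_{1,n},D_n\}$, and pad the approximation $L^{(n)}$ with zeros to the next size. The old entries of $L^{(n+1)}-L^{(n)}$ are at most $\delta_n+\delta_{n+1}$ in absolute value, and the new ones are at most $2$. By the growth condition and (2.2),
$$
\frac{s_{R_n+1}(L^{(n+1)})^2}{d_{1,n+1}D_{n+1}}\le\frac{\|L^{(n+1)}-L^{(n)}\|_{\rm F}^2}{d_{1,n+1}D_{n+1}}\lesssim m_n^{-1/3}\ll\varrho_{n+1}^2 .
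$$
Hence $R_{n+1}\le R_n$ for large $n$, and $R_n$ is eventually a constant $R$. Since $\delta_n\to0$, each minor of order $R+1$ of the probability array is a limit of vanishing minors. If $3^R+1$ distinct rows took infinitely many values, a large finite block would contradict Theorem 3.2. ∎

### A.3 Proof of Theorem 4.1

Put $\varepsilon_0=(\bar pd_1d_2)^{-1/2}$ and $\varepsilon=\varepsilon_0\sqrt{\log d_2}$, and note that $\varepsilon+\delta\lesssim\sqrt\nu$. Random bounds below hold with probability tending to one. The map $\mathcal A$ is a contraction in both $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm av}$. Write $b_i=b(\theta_i)$.

**Lemma A.1.** *The map $\vartheta$ is Lipschitz in $\|\cdot\|_{\rm av}$. For $\theta$ in its feasible set, $\vartheta(b(\theta))=\theta$, and $J_\theta^{-1}$ is bounded on $\mathbf 1^\perp$ in both norms. If also $\|\theta\|_\infty\le B$ and $e\perp\mathbf 1$, then $\theta'=\vartheta(b(\theta)+e)$ satisfies*
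$$
\|\theta'-\theta\|_\infty\lesssim\|e\|_\infty,\qquad\|\theta'-\theta-J_\theta^{-1}e\|_\infty\lesssim\|e\|_\infty^2 .
$$

*Proof.* The objective defining $\vartheta(z)$ has gradient $b(\theta)-z$ and Hessian $J_\theta$. The Laplacian weights are at least $\lambda/d_2$, where $\lambda=\sigma'(2B+2)$. So $J_\theta\succeq\lambda I$ on $\mathbf 1^\perp$, which gives the Euclidean claims. Evaluating at a largest and a smallest coordinate of $u\perp\mathbf 1$ gives $\|J_\theta u\|_\infty\ge\lambda\|u\|_\infty$. The same holds for averages of such Laplacians, so $\|b(\theta'')-b(\theta)\|_\infty\ge\lambda\|\theta''-\theta\|_\infty$ for feasible $\theta''$.

The last two claims are trivial if $\|e\|_\infty\ge\lambda/2$. Otherwise, a feasible minimizer $\theta''$ of $\|b(\theta'')-b(\theta)-e\|_\infty$ is within $2\|e\|_\infty/\lambda<1$ of $\theta$, so it is interior. Since $b$ is an open map on $\mathbf 1^\perp$, the minimum is zero and $\theta''=\theta'$. Taylor's theorem gives $e=J_\theta(\theta'-\theta)+O(\|e\|_\infty^2)$ entrywise. ∎

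**The pilot.** Let $H$ be one half of the users. The matrix $L_H^\top L_H-\frac12L^\top L$ has expected squared Frobenius norm $O(d_1D^2)$, so $s_R(L_H)\gtrsim\sqrt{d_1D}$. Every $L_i$ is therefore a combination of the rows of $L_H$, with coefficient vector of norm $O(d_1^{-1/2})$.

Let $E=Z_H-L_H\mathcal A^\top$. Given $H$, its mean has norm at most $\delta\sqrt{d_1d_2}$. Its centered part is the sum of the independent matrices $d_2^{-1}(Y_{i,jk}-P_{i,jk})e_i(e_j-e_k)^\top$. These have norm $O(1/(\bar pd_2))$ and matrix variance $O((d_1+d_2)/(\bar pd_2))$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives $\|E\|\lesssim\sqrt{\nu d_1d_2}$.

Let $\Pi$ project onto the singular subspace of Step 1. Since $L_H\mathcal A^\top$ has rank at most $R$, we have $\|L_H\mathcal A^\top(I-\Pi)\|\le2\|E\|$. It follows that $\|(I-\Pi)b_i\|_{\rm av}\lesssim\sqrt\nu$ for every $i$. By Lemma A.1, some candidate $\theta^\circ$ in Step 1 satisfies $\|b(\theta^\circ)-b_i\|_{\rm av}\lesssim\sqrt\nu$.

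For $i\notin H$, the vector $Z_i$ is independent of the candidates, of which there are at most $(3d_2)^R$. For each candidate $\theta$, the sum $\langle Z_i-b_i,b(\theta)\rangle_{\rm av}$ has variance and summands of order at most $1/(\bar pd_2^2)$. By Bernstein's inequality and a union bound, all these sums are $O(\sqrt\nu)$. Minimality of $\tilde\theta_i$ gives
$$
\|b(\tilde\theta_i)-b_i\|_{\rm av}^2\le\|b(\theta^\circ)-b_i\|_{\rm av}^2+2\langle Z_i-b_i,\,b(\tilde\theta_i)-b(\theta^\circ)\rangle_{\rm av}\lesssim\sqrt\nu .
$$
Thus $\max_i\|\tilde\theta_i-\theta_i\|_{\rm av}\lesssim\nu^{1/4}\ll h$. By Theorem 3.1, the groups are exactly the types, and their number is bounded.

**The anchors.** From now on define $\bar Z_a$ and $\bar P_a$ from the true types. Let $\theta_a,P_a,L_a,b_a$ refer to the smallest member of type $a$. Put $\xi_a=\bar Z_a-\mathbb E\bar Z_a$. Then
$$
\|\mathbb E\bar Z_a-b_a\|_\infty\lesssim\delta,\qquad\|\operatorname{Cov}(\xi_a)\|\lesssim(\bar pn_ad_2)^{-1}. \tag{A.4}
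$$
Define $s(\mathcal G)$ as $\hat s(\mathcal G)$ with $P_a$ in place of $\bar P_a$. Lemma A.1 and (A.4) give $\max|\hat s-s|=o_P(1)$. The matrix with rows $\sqrt{n_a/(d_1D)}P_a$, over all types, has norm at most $1$ and $R$th singular value at least $\varrho-O(\delta)$. By the Cauchy–Binet formula, $\max s\gtrsim1$.

Since $U$ has a bounded density, using $s$ in place of $\hat s$ selects the same set with probability tending to one. We condition on $U$ and treat this set $\mathcal G$ as deterministic. As $s(\mathcal G)\gtrsim1$, we have $n_a\asymp d_1$ for $a\in\mathcal G$, and
$$
\|X(u)\|_{\rm av}\asymp\|u\|,\qquad\text{where }X(u)=\sum_{a\in\mathcal G}u_aL_a .
$$
Bernstein's inequality gives $\|\xi_a\|_\infty\lesssim\varepsilon$ for $a\in\mathcal G$.

**The intersection.** Fix a type with smallest member $i$. Write $L_i=X(c^\star)$, so that $\|c^\star\|\asymp1$. The bounds above give $\|\tilde c-c^\star\|\lesssim\nu^{1/4}$. Hence $c^\star$ is feasible in (3.1), and every feasible point has the form $c=c^\star+u$ with $\|u\|\le2h$. With $\xi=\sum_ac_a^\star\xi_a$ and entrywise remainders,
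$$
\sum_ac_a\bar Z_a-b_i=\mathcal AX(u)+\xi+O(\delta+\varepsilon\|u\|). \tag{A.5}
$$
Let $Q_i=\dot P_{\theta_i}J_{\theta_i}^{-1}$, and define $Q_a$ likewise. Lemma A.1 gives $\bar P_a=L_a+Q_a\xi_a+O(\delta+\varepsilon^2)$. Applying the lemma also to (A.5), we find that the vector inside the norm in (3.1) equals
$$
Ku+\zeta+O(\delta+\varepsilon^2+\|u\|^2),
$$
where
$$
Ku=Q_i\mathcal AX(u)-X(u),\qquad\zeta=\sum_ac_a^\star(Q_i-Q_a)\xi_a .
$$
The vector $Q_i\mathcal AX(u)$ is tangent at $\theta_i$. Theorem 3.1(i) therefore gives $\|Ku\|_{\rm av}\gtrsim\|u\|$. Comparing $\hat u=\hat c-c^\star$ with $u=0$,
$$
\|K\hat u+\zeta\|_{\rm av}\le\|\zeta\|_{\rm av}+O(\delta+\varepsilon^2+\|\hat u\|^2). \tag{A.6}
$$
Since $\|\hat u\|\le2h\to0$ and $\|\zeta\|_{\rm av}\lesssim\varepsilon$, we obtain $\|\hat u\|\lesssim\varepsilon+\delta$. Now (A.5) and Lemma A.1 give $\|\hat\theta_i-\theta_i\|_\infty\lesssim\varepsilon+\delta$. The other members of the type are within $\Gamma\delta$ of $\theta_i$. ∎

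### A.4 Proof of Theorem 4.2

Divide the users into $R$ nearly equal groups. Give group $a$ the scores $\lambda_a(j-\frac{d_2+1}2)/d_2$, where $\lambda_a=aB/(2R)$. The functions $u\mapsto\sigma(\lambda_au)$ are linearly independent on every interval. Indeed, the term with the largest $\lambda_a$ in a combination has a pole at $\pi\sqrt{-1}/\lambda_a$ that no other term has. The normalized Gram matrix of the $R$ probability vectors thus has a positive definite limit.

Assumptions 2.1, 2.3 and 2.4 therefore hold with $L=P^\star$, for small $\varrho$ and then small $\tau$. They continue to hold under the two perturbations below.

First, for $j\in[d_2]$, add $c_0\varepsilon(e_j-\mathbf 1/d_2)$ to the scores of every user in group 1. The rank remains $R$. These $d_2$ alternatives are at mutual entrywise distance $c_0\varepsilon$. Their pairwise Kullback–Leibler divergences are $O(\bar pd_1d_2c_0^2\varepsilon^2)=O(c_0^2\log d_2)$. For small $c_0$, Fano's inequality gives the term $\varepsilon$.

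Second, add $\delta(e_1-\mathbf 1/d_2)$ to the scores of a single user, leaving $L$ unchanged. The probabilities move by at most $\delta/4$, and the divergence is $O(d_2\delta^2)=o(1)$. Le Cam's two-point bound gives the term $\delta$. Taking the larger of the two terms proves the theorem. ∎

### A.5 Proof of Theorem 5.1

Keep the notation of Section A.3. The new conditions give $\delta+\varepsilon^2=o(\varepsilon_0)$, and (A.4) gives $\|\zeta\|_{\rm av}=O_P(\varepsilon_0)$. Squaring (A.6),
$$
\|K\hat u\|_{\rm av}^2\le-2\langle K\hat u,\zeta\rangle_{\rm av}+o_P(\varepsilon_0^2).
$$
For each coordinate vector $u\in\mathbb R^R$, we can write $\langle Ku,\zeta\rangle_{\rm av}=\sum_a\langle z_a,\xi_a\rangle_{\rm av}$ with deterministic $z_a$ satisfying $\|z_a\|_{\rm av}\lesssim1$. By (A.4), its variance is $O(\varepsilon_0^2/d_2)$. Hence $\|\hat u\|=o_P(\varepsilon_0)$. By (A.5) and Lemma A.1, uniformly over users $i'$ of the type of $i$,
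$$
\|\hat\theta_{i'}-\theta_{i'}-J_{\theta_i}^{-1}\xi\|_\infty=o_P(\varepsilon_0). \tag{A.7}
$$

Let $\gamma=J_{\theta_i}^{-1}(e_j-e_k)$, so that $\gamma\perp\mathbf 1$ and $\|\gamma\|\asymp1$. The leading term of the gap error is
$$
\gamma^\top\xi=\sum_{a\in\mathcal G}\frac{c_a^\star}{n_ad_2}\sum_{i'\in a}\sum_{l<m}(\gamma_l-\gamma_m)(Y_{i',lm}-P_{i',lm}).
$$
Its summands are independent, centered and $O(\varepsilon_0^2)$. Moreover,
$$
\operatorname{Var}(Y_{i',lm})=\frac1{4p_{i'}}-\Big(P_{i',lm}-\frac12\Big)^2\asymp\frac1{\bar p},\qquad\sum_{l<m}(\gamma_l-\gamma_m)^2=d_2\|\gamma\|^2 .
$$
The variance $V$ of $\gamma^\top\xi$ is therefore of order $\varepsilon_0^2$, and Lindeberg's theorem gives $V^{-1/2}\gamma^\top\xi\to\mathcal N(0,1)$.

The quantities $\|\hat c-c^\star\|$, $\max_{a\in\mathcal G}\|\bar P_a-P_a\|_\infty$ and $\|J_{\hat\theta_i}-J_{\theta_i}\|$ are all $o_P(1)$. Thus $\|\hat\gamma-\gamma\|=o_P(1)$ and $\widehat V_{i,jk}/V\to1$ in probability, uniformly in $j,k$. With (A.7), this proves the normal limit and the order of the variance.

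Finally, Bernstein's inequality and $\varepsilon\to0$ give
$$
\mathbb P\big\{|\gamma^\top\xi|>\sqrt{4.5\,V\log d_2}\big\}\le2d_2^{-2.25+o(1)} .
$$
A union bound over the $D$ pairs and the boundedly many types proves the simultaneous claim. All bounds are uniform over the possible anchor sets, so they remain valid after averaging over $U$. ∎

## B Tangent directions and spans of BTL probabilities

Write the coordinates of $x\in\mathbb C^{R+2}$ as $w_0(x),\dots,w_R(x),v(x)$. Call $x$ *positive* if it is real and all $w_a(x)>0$. For $c\in\mathbb R^R$ define
$$
F_c(x,y)=\frac{w_0(x)w_0(y)\,\big(v(x)-v(y)\big)}{\big(w_0(x)+w_0(y)\big)^2}-\sum_{a=1}^Rc_a\frac{w_a(x)}{w_a(x)+w_a(y)} .
$$
Let $G_c$ be $F_c$ multiplied by $(w_0(x)+w_0(y))^2\prod_{a=1}^R(w_a(x)+w_a(y))$. It is a polynomial of degree at most $R+2$ in each of $x$ and $y$. Recall that $q=(R+2)^{R+2}+1$.

**Lemma B.1.** *Let $x_1,\dots,x_{2q}$ be positive points with distinct values of $w_0$. If $F_c(x_l,x_m)=0$ for all $l<m$, then more than $q$ of the points have the same value of $v$.*

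*Proof.* **Symmetrization.** The matrix $(G_c(x_l,x_m))_{l,m}$ is triangular, and each diagonal entry is a nonzero multiple of $\sum_ac_a$. Its rank is at most $\binom{2R+4}{R+2}<2q$, this binomial being the dimension of the polynomials of degree at most $R+2$ in $x$. Hence $\sum_ac_a=0$. Since $F_c(x,y)+F_c(y,x)=-\sum_ac_a$, the polynomial $G_c$ is antisymmetric and vanishes at all pairs $(x_l,x_m)$.

**Passage to curves.** Put
$$
\mathcal Z'=\{x:G_c(x,x_m)=0\text{ for all }m\},\qquad\mathcal Z=\{y:G_c(x,y)=0\text{ for all }x\in\mathcal Z'\}.
$$
Both sets contain every $x_l$, and antisymmetry gives $\mathcal Z\subset\mathcal Z'$. So $G_c$ vanishes on $\mathcal Z\times\mathcal Z$. By (F1), $\mathcal Z$ has at most $q-1$ irreducible components. A component on which $w_0$ is constant contains at most one $x_l$. By (F2), at least $q+1$ of the points therefore lie on irreducible curves in $\mathcal Z$ along which $w_0$ is nonconstant.

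Let $C$ and $C'$ be two such curves, possibly equal. Each contains a positive point, so on each curve every $w_a$ is either nonconstant or a positive constant. For generic $y\in C'$, the function $F_c(\cdot,y)$ is thus a well-defined meromorphic function on $C$, and it vanishes identically.

**Double poles.** Take a generic $y\in C'$ and any $x\in C$ with $w_0(x)=-w_0(y)$. Then $x$ avoids the finitely many zeros, poles and critical points of the nonconstant coordinates on $C$. Each term of the sum in $F_c(\cdot,y)$ therefore has at most a simple pole at $x$. The first term has a double pole unless $v(x)=v(y)$. Consequently,
$$
v(x)=v(y)\quad\text{whenever }y\in C'\text{ is generic and }w_0(x)=-w_0(y). \tag{B.1}
$$

**Fixed poles.** Take $C'=C$. By (B.1), $v$ is constant on generic fibers of $w_0$. Averaging over fibers shows that $v=\phi(w_0)$ for a rational function $\phi$, and (B.1) shows that $\phi$ is even.

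Suppose $\phi$ is nonconstant. Then it has a pole $z_0\in\mathbb C\cup\{\infty\}$, whose order is at least two if $z_0\in\{0,\infty\}$. For generic $z'$, the factor $zz'/(z+z')^2$ vanishes only at $z=0$ and $z=\infty$, and only to first order. Hence
$$
z\mapsto\frac{zz'\big(\phi(z)-\phi(z')\big)}{(z+z')^2}
$$
has a pole at $z_0$. Choose $x\in C$ with $w_0(x)=z_0$. For generic $y\in C$, the first term of $F_c(\cdot,y)$ has a pole at $x$. Every other term is finite there, because $w_a(y)\notin\{0,\infty,-w_a(x)\}$. This contradicts $F_c(\cdot,y)=0$.

Thus $v$ is constant on each of the curves, and (B.1) shows that the constants agree. ∎

**Lemma B.2.** *There is $A'_R\le\exp\exp(CR\log(R+1))$, with $C$ an absolute constant, such that the following holds for every integer $t\ge2$. Suppose real points $x_1,\dots,x_{2q}$ and coefficients $c$ satisfy*
$$
t^{-1}\le w_a(x_l)\le t,\qquad|v(x_l)|\le t,\qquad|c_a|\le t,\qquad|w_0(x_l)-w_0(x_m)|\ge t^{-1}\quad(l\ne m).
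$$
*Suppose also that the points split into two sets of size $q$ between which the values of $v$ differ by at least $1/2$. Then $\max_{l<m}|F_c(x_l,x_m)|\ge t^{-A'_R}$.*

*Proof.* Fix the split. After squaring the separation conditions and clearing denominators, the hypotheses define a compact set in $2q(R+2)+R$ variables. It is given by $O(q^2)$ weak inequalities of degree at most two, with integer coefficients of size $O(t^2)$.

By Lemma B.1, the polynomial $\sum_{l<m}G_c(x_l,x_m)^2$ is positive on this set, since any $q+1$ points meet both sides of the split. This polynomial has degree at most $2R+6$ in $(x_1,\dots,x_{2q},c)$, and integer coefficients of size $\exp(O(R\log(R+1)))$. Apply (F3), and use $|G_c|\le(2t)^{R+2}|F_c|$. ∎
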